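# Generalization error bounds for interdependent data when the cover is chosen from the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Rademacher complexity bounds the generalization error of classifiers trained with interdependent data. Its value depends on a cover of the training set by independent subsets, which has to be fixed before the data are drawn. We determine the price of choosing the cover afterwards. If each training example is built from at most $r$ independent inputs, the bound holds for all covers at once after multiplication by a factor smaller than $\pi\sqrt r$. For large samples, the optimal factor on the complexity is exactly $\sqrt r/2$. As a consequence, for VC classes and large samples, the unmodified bound always survives the optimization of the cover if and only if $r\le4$.

## 1 Introduction

Many learning algorithms assemble their training examples from a smaller set of independent inputs. Bipartite ranking uses pairs, metric learning often uses triplets, and multipartite ranking uses longer tuples. Usunier, Amini and Gallinari [14] obtained generalization bounds for such data by covering the training set with weighted independent subsets, following Janson [9]. The weighted sum of the Rademacher averages of these subsets is the *fractional Rademacher complexity* (FRC), which can be evaluated on the training data. Covers have since been used for PAC-Bayes bounds [12], entropy-based concentration inequalities [11] and multi-label ranking [16].

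Both [14, footnote 2] and the survey [17] point out that the FRC depends on the cover, which is not unique. It is then natural to evaluate several covers on the sample and to report the smallest value. The gain can be large: we give an example where every fixed cover yields a constant, while a cover adapted to the sample yields a complexity that tends to zero. The existing proofs do not allow this, since they symmetrize over subsets that are fixed in advance. A union bound does not help either. With $m$ positive and $m$ negative instances there are $m!$ maximal independent sets of pairs, each of size only $m$.

Covers can be avoided in some cases. For U-statistics, [5] uses the Hoeffding decomposition and [3] attaches Gaussian multipliers to the inputs. For general structures, [15] derives concentration inequalities from fractional matchings. These results do not say whether the smallest FRC is a valid bound, and to our knowledge the question has not been raised.

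In this paper we answer it in terms of the number $r$ of inputs per example. We introduce a complexity which requires no cover, is at most the FRC of every cover on every sample, and bounds the generalization error up to a factor smaller than $\pi\sqrt r$. For pairs this factor is 2. We then show that the optimal factor for large samples is $\sqrt r/2$. The factor 2 in the definition of the FRC thus pays for the choice of the cover up to $r=4$. From $r=5$ on, the bound can fail with probability arbitrarily close to one, even for linear classifiers.

Section 2 sets up the problem. Section 3 proves a symmetrization identity, from which section 4 builds the cover-free complexity. Section 5 establishes the optimal constant and the threshold $r=4$.

## 2 Formal framework

We use the setting of [14]. The *input data* $S=(s_p)_{p=1}^n$ has a product distribution $\mathcal D=\otimes_p\mathcal D_p$. A fixed map $\varphi$ generates the *training data* $z_i=\varphi(S)_i$, $i=1,\dots,N$, where $z_i$ depends only on the inputs indexed by a nonempty set $[i]$. The class $\mathcal Q$ of loss functions is countable and takes values in $[0,1]$. All maps are measurable. We want to bound

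$$\Phi(\mathcal Q,S)=\sup_{q\in\mathcal Q}\frac1N\sum_{i=1}^N\big(\mathbb E\,q(z_i)-q(z_i)\big).$$

A set $A$ of examples is *independent* if the sets $[i]$, $i\in A$, are pairwise disjoint. A *cover* is a finite family $\mathcal C=(C_j,w_j)_j$ of independent sets with positive weights such that $\sum_{j:\,i\in C_j}w_j=1$ for each $i$. Hence, for all real numbers $t_i$,

$$\sum_it_i=\sum_jw_j\sum_{i\in C_j}t_i.\tag{1}$$

The smallest possible value of $\sum_jw_j$ is the fractional chromatic number $\chi$. We call a cover *minimal* if it attains this value. With independent uniform signs $\sigma_i$, the empirical FRC is

$$R^*(\mathcal Q,S,\mathcal C)=\frac2N\sum_jw_j\,\rho(C_j),\qquad\text{where}\quad\rho(A)=\mathbb E_\sigma\sup_{q\in\mathcal Q}\sum_{i\in A}\sigma_iq(z_i).$$

Theorem 4 of [14] states that, for a minimal cover fixed in advance, with probability at least $1-\delta$,

$$\Phi(\mathcal Q,S)\le R^*(\mathcal Q,S,\mathcal C)+3\sqrt{\frac{\chi\ln(2/\delta)}{2N}}.\tag{2}$$

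We ask what becomes of (2) when $\mathcal C$ depends on $S$.

**Definition 1** (Arity and degree). *The arity of $\varphi$ is $r=\max_i|[i]|$. The degree $\deg(p)$ of an input is the number of examples $i$ with $p\in[i]$, and $k=\max_p\deg(p)$.*

Examples that share an input never lie in the same independent set, so $k\le\chi$.

**Notations** We add private dummy inputs so that $|[i]|=r$ for all $i$. This changes neither the covers nor $k$, and it gives $\sum_p\deg(p)^2\le rkN$.

Let $\alpha(s)=\mathbb E|\sigma_1+\dots+\sigma_s|$. This function is nondecreasing, lies in $[1,\sqrt s]$ for $s\ge1$, and is equivalent to $\sqrt{2s/\pi}$ as $s\to\infty$. If the value $z$ occurs $n_z$ times among the examples of $A$, then

$$\rho(A)\le\frac12\sum_z\alpha(n_z),\tag{3}$$

with equality when $\mathcal Q$ contains all binary functions. The inequalities of Hoeffding, McDiarmid, Efron–Stein and Sudakov–Fernique are used in their standard forms [1].

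**Example** Take two samples $(x_a)$ and $(x'_b)$, each of $m$ uniform elements of $\mathbb Z_m$. As in bipartite ranking, use the $m^2$ differences $x_a-x'_b$ as training data. Let $\mathcal Q$ consist of all binary functions on $\mathbb Z_m$.

A fixed independent set of size $s\le m$ carries i.i.d. uniform values, of which at least $(1-1/e)s$ are distinct on average. By the equality case of (3), $\mathbb E R^*\ge1-1/e$ for every fixed cover.

Now let $\Delta$ be the largest multiplicity in either sample, which is $O(\ln m)$ with high probability. The pairs with a given difference form a bipartite graph of degree at most $\Delta$, so they split into $\Delta$ matchings. This partitions the examples into at most $m\Delta$ independent sets, each carrying a single value. By (3) and Cauchy–Schwarz, this cover has $R^*\le\sqrt{\Delta/m}$. It need not be minimal, and theorem 4 below does not require it to be.

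## 3 A new symmetrization identity

The usual symmetrization keeps or resamples all the inputs of an example together, so it has to know the independent set. We will instead keep each input independently with some probability $\theta$, and let each example compute its multiplier from what happened to its own inputs. Such multipliers are independent on all independent sets simultaneously.

The next lemma shows that $O(\sqrt r)$ values of $\theta$ suffice to recover the full effect of resampling an example. Let $P_\theta$ be the law of $r$ independent Bernoulli($\theta$) bits, and put

$$L_1=1,\qquad L_2=2,\qquad L_r=\lceil\pi\sqrt r\,\rceil-1\quad(r\ge3).$$

**Lemma 2.** *There are numbers $\theta_1,\dots,\theta_{L_r}\in(0,1)$ and functions $\psi_l:\{0,1\}^r\to[-1,1]$ such that $\mathbb E_{P_{\theta_l}}\psi_l=0$ and, for every $F:\{0,1\}^r\to\mathbb R$,*

$$F(0,\dots,0)-F(1,\dots,1)=2\sum_{l=1}^{L_r}\mathbb E_{P_{\theta_l}}[\psi_lF].\tag{4}$$

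Interpolation by biased resampling is a known device, used for instance in [8]. The point here is that the multipliers are bounded by one, so that they can be compared with signs without any loss.

*Proof.* Let $P,P'$ be distributions on $\{0,1\}^r$ at total variation distance $\tau\le1/2$. Define, on their respective supports, and by zero elsewhere,

$$\psi=\frac{(P-P')_+/P-\tau}{1-\tau},\qquad\psi'=-\frac{(P'-P)_+/P'-\tau}{1-\tau}.$$

These functions take values in $[-1,1]$, are centered under $P$ and $P'$ respectively, and satisfy $\psi P+\psi'P'=P-P'$.

Suppose that $0=\theta_0<\theta_1<\dots<\theta_{L_r+1}=1$ are such that consecutive laws $P_{\theta_l}$ are at distance at most $1/2$. Sum the last identity over the consecutive pairs. The two endpoints contribute nothing, because a function centered under a point mass vanishes at that point. Each interior point receives two functions, and we take $\psi_l$ to be their average. This gives (4).

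It remains to find such a chain. For $r=1$, take $\theta_1=1/2$. For $r=2$, take $\theta_1=1-1/\sqrt2$ and $\theta_2=1/\sqrt2$; the three distances are $1/2$, $\sqrt2-1$ and $1/2$. For $r\ge3$, let $\omega=\pi/(2L_r+2)$ and $\theta_l=\sin^2(l\omega)$. Consecutive laws have Hellinger affinity $\cos^r\omega$, so their distance is at most

$$\sqrt{1-\cos^{2r}\omega}\le\sqrt r\,\sin\omega\le\tfrac12.\qquad\square$$

## 4 The cover-free Rademacher complexity

For a set $M$ of inputs, let $M_{[i]}\in\{0,1\}^r$ be its indicator vector on $[i]$, listed in increasing order. We write $M\sim\theta$ when $M$ contains each input independently with probability $\theta$.

**Definition 3.** *The empirical cover-free Rademacher complexity of $\mathcal Q$ is*

$$R^\circ(\mathcal Q,S)=\frac1{L_r}\sum_{l=1}^{L_r}\frac2N\,\mathbb E_{M\sim\theta_l}\sup_{q\in\mathcal Q}\sum_{i=1}^N\psi_l(M_{[i]})\,q(z_i).$$

**Theorem 4.** *For every sample $S$ and every cover $\mathcal C$, minimal or not,*

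$$R^\circ(\mathcal Q,S)\le R^*(\mathcal Q,S,\mathcal C).$$

*Moreover, with probability at least $1-\delta$,*

$$\Phi(\mathcal Q,S)\le L_r\left(R^\circ(\mathcal Q,S)+2\sqrt{\frac{k\ln(1/\delta)}{2N}}\right).\tag{5}$$

In particular, (2) holds for all covers at once when its right side is multiplied by $L_r<\pi\sqrt r$. There is also no need to search for a good cover, since $R^\circ$ is at least as good as the best one in (5) and involves no coloring.

*Proof.* Fix $l$ and a cover. By (1), the supremum in definition 3 is at most

$$\sum_jw_j\sup_q\sum_{i\in C_j}\psi_l(M_{[i]})\,q(z_i).$$

Given $M$, draw independent signs $\sigma_i$ with means $\psi_l(M_{[i]})$. The sets $[i]$, $i\in C_j$, are disjoint and $\psi_l$ is centered, so the signs indexed by $C_j$ are unconditionally independent and uniform. By Jensen's inequality, the expectation of the $j$-th supremum is at most $\rho(C_j)$. This proves the first claim.

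For the second claim we use Finner's inequality [6]: if $Y_i\ge0$ depends only on the inputs in $[i]$, then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^k)^{1/k}$. Let $G$ be a sum of $N$ terms, where the $i$-th term depends only on the inputs in $[i]$ and ranges in an interval of length $1/N$. Finner's inequality and Hoeffding's lemma give $\ln\mathbb Ee^{t(G-\mathbb EG)}\le kt^2/(8N)$ for all real $t$. Jensen's inequality and optimization over $t$ then give, for any event $B$ of positive probability,

$$\mathbb EG-\mathbb E[G\mid B]\le\sqrt{\frac{k\ln(1/\mathbb P(B))}{2N}}.\tag{6}$$

The same holds when some of the inputs are frozen.

Put $\varepsilon=\sqrt{k\ln(1/\delta)/(2N)}$, and suppose that the set $\Omega$ of samples violating (5) has probability greater than $\delta$. As in Marton's method [10], we work under the conditional law $\mu=\mathcal D(\cdot\mid\Omega)$. For $x\in\Omega$, let $q_x$ be the first function of $\mathcal Q$ whose deviation on $x$ exceeds the right side of (5). Define

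$$F_i(M_{[i]})=\mathbb E_{x\sim\mu}\,\mathbb E_{y\sim\mathcal D}\;q_x\big(\varphi(x_M,y_{M^c})_i\big).$$

The right side depends on $M$ only through $M_{[i]}$, as the notation requires. By the choice of $q_x$,

$$\frac1N\sum_i\big(F_i(0,\dots,0)-F_i(1,\dots,1)\big)>L_r\big(\mathbb E_\mu R^\circ+2\varepsilon\big).\tag{7}$$

Fix $l$, and draw $M\sim\theta_l$ and $x\sim\mu$ independently. Let $\beta(x_M)$ be the $\mathcal D_{M^c}$-probability of the section $\{v:(x_M,v)\in\Omega\}$. Draw $v$ from $\mathcal D_{M^c}$ conditioned on this section, and set $x'=(x_M,v)$. Then $x'$ has law $\mu$ and is independent of $M$.

Given $(M,x)$, we apply (6) to this section and to the function

$$v\longmapsto\frac1N\sum_i\psi_l(M_{[i]})\,q_x\big(\varphi(x_M,v)_i\big).$$

Under $\mu$, the vector $x_M$ has density $\beta/\mathcal D(\Omega)$ with respect to $\mathcal D_M$. Hence $\mathbb E_\mu[1/\beta(x_M)]\le1/\delta$, and by Jensen's inequality the error term in (6) is at most $\varepsilon$ on average. Therefore

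$$\begin{aligned}\frac1N\sum_i\mathbb E_{P_{\theta_l}}[\psi_lF_i]&\le\mathbb E\,\frac1N\sum_i\psi_l(M_{[i]})\,q_x(\varphi(x')_i)+\varepsilon\\&\le\mathbb E_{x'\sim\mu}\,\mathbb E_{M\sim\theta_l}\sup_q\frac1N\sum_i\psi_l(M_{[i]})\,q(\varphi(x')_i)+\varepsilon.\end{aligned}$$

Multiply by 2, sum over $l$ and apply lemma 2 to each $F_i$. The left side of (7) is then at most $L_r(\mathbb E_\mu R^\circ+2\varepsilon)$, a contradiction. $\square$

*Remark* 5. For bipartite ranking with $n_+$ positive and $n_-$ negative instances, conditionally on the labels, theorem 4 gives

$$\Phi(\mathcal Q,S)\le2\inf_{\mathcal C}R^*(\mathcal Q,S,\mathcal C)+4\sqrt{\frac{\ln(1/\delta)}{2\min(n_+,n_-)}}.$$

In the example of section 2, this bound is $O(\sqrt{\ln m/m})$.

## 5 Data-dependent bounds with the optimal constant

When the independent sets are large, signs and Gaussian multipliers give nearly the same complexity. Only the variance of the multipliers then matters, and the factor $L_r$ can be reduced.

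**Theorem 6.** *Let $\mathcal Q$ be finite and let $\eta=r\chi\ln(2|\mathcal Q|^2/\delta)/N$. With probability at least $1-\delta$, all minimal covers $\mathcal C$ satisfy*

$$\Phi(\mathcal Q,S)\le\frac{\sqrt r}2\,R^*(\mathcal Q,S,\mathcal C)+\sqrt{\frac{rk\ln(2/\delta)}{2N}}+12\,\eta^{2/3}.$$

For fixed $r$, $|\mathcal Q|$ and $\delta$, the last term is $o(\sqrt{\chi/N})$, uniformly in $\varphi$ and $\mathcal D$.

The proof uses two Gaussian comparisons. The first is due to Chatterjee [2]. If $G,H$ are centered Gaussian vectors indexed by $\mathcal Q$, and $|\mathbb E(G_q-G_{q'})^2-\mathbb E(H_q-H_{q'})^2|\le\gamma$ for all $q,q'$, then

$$|\mathbb E\max G-\mathbb E\max H|\le\sqrt{\gamma\ln|\mathcal Q|}.\tag{8}$$

The second is an instance of the Slepian–Stein interpolation method [4, 13]. We prove it in the form we need.

**Lemma 7.** *Let $X_1,\dots,X_N$ be centered random vectors in $[-1,1]^{\mathcal Q}$, where $X_i$ depends only on the independent inputs in $[i]$. Suppose that each set $\mathcal N_i=\{j:[j]\cap[i]\ne\emptyset\}$ has at most $D$ elements. If $G$ is a centered Gaussian vector with the covariance of $X=\sum_iX_i$, then*

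$$|\mathbb E\max X-\mathbb E\max G|\le5\,(ND^2\ln^2|\mathcal Q|)^{1/3}.$$

*Proof.* We may assume $|\mathcal Q|\ge2$. Let $f(v)=b^{-1}\ln\sum_qe^{bv_q}$, which lies between $\max v$ and $\max v+b^{-1}\ln|\mathcal Q|$. Its third derivative is $b^2$ times a mixed third central moment under the weights proportional to $e^{bv_q}$. Hence

$$|f'''(v)[u_1,u_2,u_3]|\le8b^2\|u_1\|_\infty\|u_2\|_\infty\|u_3\|_\infty.$$

Let $(\tilde X_i)$ be a copy of $(X_i)$, with $(X_i)$, $(\tilde X_i)$ and $G$ independent, and put $V=\sqrt t\,X+\sqrt{1-t}\,G$. Gaussian integration by parts gives

$$2\frac d{dt}\mathbb Ef(V)=\sum_i\Big(t^{-1/2}\,\mathbb Ef'(V)[X_i]-\sum_{j\in\mathcal N_i}\mathbb Ef''(V)[\tilde X_i,\tilde X_j]\Big).$$

The vector $V-\sqrt t\sum_{j\in\mathcal N_i}X_j$ is independent of the centered vector $X_i$. By Taylor's formula, $t^{-1/2}\mathbb Ef'(V)[X_i]$ is therefore within $4b^2D^2$ of $\sum_{j\in\mathcal N_i}\mathbb Ef''(V)[X_i,X_j]$.

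Likewise, $V-\sqrt t\sum_{l\in\mathcal N_i\cup\mathcal N_j}X_l$ is independent of $(X_i,X_j)$ and of $(\tilde X_i,\tilde X_j)$, and it is within $2D$ of $V$ in sup norm. So $\mathbb Ef''(V)[X_i,X_j]$ and $\mathbb Ef''(V)[\tilde X_i,\tilde X_j]$ differ by at most $32b^2D$.

Altogether $|\frac d{dt}\mathbb Ef(V)|\le18b^2ND^2$, so the expected maxima differ by at most $b^{-1}\ln|\mathcal Q|+18b^2ND^2$. Take $b^3=\ln|\mathcal Q|/(27ND^2)$. $\square$

*Proof of theorem 6.* We may assume $\eta\le1$. Changing input $p$ changes $\Phi$ by at most $\deg(p)/N$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\Phi(\mathcal Q,S)\le\mathbb E\Phi+\sqrt{\frac{rk\ln(2/\delta)}{2N}}.\tag{9}$$

Apply lemma 7 to $X_i=(\mathbb Eq(z_i)-q(z_i))_q$ with $D=rk$. For the corresponding Gaussian vector $G$,

$$\mathbb E\Phi\le\tfrac1N\,\mathbb E\max G+5\eta^{2/3}.\tag{10}$$

Next we attach independent standard Gaussians $g_p$ to the inputs, as in the multiplier bootstrap of [3], and set

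$$H^S_q=\sum_pg_p\sum_{i:\,p\in[i]}q(z_i).$$

Given $S$, this vector is Gaussian, and its increments have variances

$$W_{qq'}(S)=\sum_p\Big(\sum_{i:\,p\in[i]}(q-q')(z_i)\Big)^2.$$

The Efron–Stein inequality gives $\mathbb E(G_q-G_{q'})^2=\operatorname{Var}\sum_i(q-q')(z_i)\le\mathbb EW_{qq'}$. Let $\bar H$ be the centered Gaussian vector whose covariance is the mean over $S$ of that of $H^S$. By the Sudakov–Fernique inequality, $\mathbb E\max G\le\mathbb E\max\bar H$.

The inner sums in $W_{qq'}$ lie in $[-k,k]$, and changing input $p$ moves them by at most $2r\deg(p)$ in total. It thus changes $W_{qq'}$ by at most $4rk\deg(p)$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$,

$$\max_{q,q'}|W_{qq'}(S)-\mathbb EW_{qq'}|\le\sqrt{8r^3k^3N\ln(2|\mathcal Q|^2/\delta)}.$$

On this event we apply (8) to $\bar H$ and $H^S$. Since $8^{1/4}\eta^{3/4}\le2\eta^{2/3}$, we obtain

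$$\tfrac1N\,\mathbb E\max G\le\tfrac1N\,\mathbb E_g\max H^S+2\eta^{2/3}.\tag{11}$$

No cover has been used so far. Now fix $S$ and any minimal cover. We have $H^S_q=\sqrt r\sum_i\gamma_iq(z_i)$, where the variables $\gamma_i=r^{-1/2}\sum_{p\in[i]}g_p$ are independent standard Gaussians on each $C_j$. Split this sum by (1), and apply lemma 7 with $D=1$ to the vectors $(\sigma_iq(z_i))_q$, $i\in C_j$. This gives

$$\mathbb E_g\max H^S\le\sqrt r\sum_jw_j\Big(\rho(C_j)+5\,(|C_j|\ln^2|\mathcal Q|)^{1/3}\Big).$$

By Hölder's inequality, $\sum_jw_j|C_j|^{1/3}\le\chi^{2/3}N^{1/3}$. Hence

$$\tfrac1N\,\mathbb E_g\max H^S\le\frac{\sqrt r}2R^*(\mathcal Q,S,\mathcal C)+5\eta^{2/3}.\tag{12}$$

Combining (9)–(12) proves the theorem. $\square$

**A matching lower bound**

We use the structure of $r$-partite ranking. The inputs are $r$ samples $(x_{l,a})_{a=1}^m$, $l=1,\dots,r$, of i.i.d. uniform elements of $\mathbb Z_d$. The examples are all the tuples $(x_{1,a_1},\dots,x_{r,a_r})$. Here $N=m^r$ and $k=m^{r-1}$, and the partition constructed below shows that $\chi=k$.

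Let $\mathcal Q_d$ consist of the indicators of the sets $\{z\in\mathbb Z_d^r:\sum_lf_l(z_l)\le0\}$, for arbitrary real functions $f_l$. This finite class is formed by the 0-1 losses of linear classifiers on one-hot features, all labels being positive.

**Theorem 8.** *Let $r\ge1$, $0\le A<\sqrt r/2$, $B\ge0$ and $\epsilon>0$. There is a $d$ such that, for all large multiples $m$ of $d$, a minimal cover $\mathcal C(S)$ obtained by sorting the inputs satisfies, with probability at least $1-\epsilon$,*

$$\Phi(\mathcal Q_d,S)>A\,R^*(\mathcal Q_d,S,\mathcal C(S))+B\sqrt{\chi/N}.$$

The constant $\sqrt r/2$ of theorem 6 is therefore optimal for every $r$, however the confidence term is scaled. The constant of theorem 4 is optimal up to a factor $2\pi$.

*Proof.* *The cover.* Write $m=dh$. Sort each sample and cut it into $d$ consecutive blocks of size $h$. This indexes each sample by the group $\mathbb G=\mathbb Z_d\times\mathbb Z_h$, the first coordinate being the block. For $u\in\mathbb G^r$ with $u_1=0$, let $C_u$ be the set of examples with indices $(v+u_1,\dots,v+u_r)$, $v\in\mathbb G$. These $m^{r-1}$ sets are independent and partition the examples. With unit weights they form a minimal cover $\mathcal C(S)$.

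*Its complexity.* Call an input *misplaced* if its value differs from its block number. The number $J$ of misplaced inputs satisfies

$$J\le\sum_{l=1}^r\sum_{c=0}^{d-1}\big|\,\#\{a:x_{l,a}\le c\}-(c+1)h\,\big|,$$

so $\mathbb EJ\le rd\sqrt m$. In each $C_u$, the examples with no misplaced input take at most $d$ values, each at most $h$ times. There are at most $J$ other examples, and they take at most $d^r$ values. Subadditivity of $\rho$, together with (3) and Cauchy–Schwarz, gives $2\rho(C_u)\le d\,\alpha(h)+\sqrt{d^rJ}$. Hence, as $m\to\infty$ with $d$ fixed,

$$\sqrt{m/d}\;R^*(\mathcal Q_d,S,\mathcal C(S))\le\sqrt{2/\pi}+o_{\mathbb P}(1).\tag{13}$$

*The generalization error.* Let $\hat p_l$ be the empirical distribution of the $l$-th sample. The empirical distribution of the examples is $\otimes_l\hat p_l$, while their true distribution is uniform. With probability tending to one, all $\hat p_l(c)$ are positive. The choice $f_l=\ln(d\hat p_l)$ then gives

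$$\Phi(\mathcal Q_d,S)\ge\frac1{2d^r}\sum_{z\in\mathbb Z_d^r}\Big|\prod_ld\hat p_l(z_l)-1\Big|.\tag{14}$$

By the central limit theorem, the variables $\sqrt{m/d}\,(d\hat p_l(c)-1)$ converge jointly in law to $\xi_{l,c}-\bar\xi_l$. Here the $\xi_{l,c}$ are independent standard Gaussians and $\bar\xi_l=d^{-1}\sum_c\xi_{l,c}$. After multiplication by $\sqrt{m/d}$, the right side of (14) thus converges in law to

$$T_d=\frac1{2d^r}\sum_z\Big|\sum_l(\xi_{l,z_l}-\bar\xi_l)\Big|.$$

The average of $|\sum_l\xi_{l,z_l}|$ over $z$ has mean $\sqrt{2r/\pi}$. Its variance is at most $r^2/d$, since two terms are independent unless their indices agree in some coordinate. Also $\bar\xi_l\to0$ in probability as $d\to\infty$. Therefore $T_d\to\frac{\sqrt r}2\sqrt{2/\pi}$ in probability.

Since $A<\sqrt r/2$, we can choose $c_0>0$ and then $d$ so that

$$\mathbb P\big(T_d>A\sqrt{2/\pi}+B/\sqrt d+c_0\big)>1-\epsilon.$$

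As $\chi/N=1/m$, comparing with (13) proves the claim for large $m$. $\square$

**When the choice of the cover is free**

**Corollary 9.**

1. *Let $r\le4$. For every $v\ge1$ and $\delta\in(0,1)$ there is a number $t_0$ with the following property. If $\mathcal Q$ is a binary class of VC dimension at most $v$ and $N/\chi\ge t_0$, then with probability at least $1-\delta$, inequality (2) holds for all minimal covers simultaneously.*
2. *Let $r\ge5$. For every $\delta,\epsilon\in(0,1)$ there is a finite class of linear classifiers such that, for arbitrarily large $N/\chi$, with probability at least $1-\epsilon$ some minimal cover violates (2).*

*Proof.* The second point is theorem 8 with $A=1$ and $B=3\sqrt{\ln(2/\delta)/2}$.

For the first point, let $t=N/\chi$ and let $\bar P$ be the average of the laws of the $z_i$. By Haussler's packing bound [7], there is a subclass $\mathcal Q_0$ of size at most $e(v+1)(2et)^v$ such that each $q$ has an approximant $q_0\in\mathcal Q_0$ with $\bar P(q\ne q_0)\le1/t$. Then

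$$\Phi(\mathcal Q,S)\le\Phi(\mathcal Q_0,S)+\frac1t+U,\qquad\text{where}\quad U=\sup_q\frac1N\sum_i|q-q_0|(z_i).$$

We bound $\mathbb EU$ using a fixed minimal cover. Let $(z_i')$ be an independent copy of $(z_i)$, and write $a_i=|q-q_0|(z_i)$ and $a_i'=|q-q_0|(z'_i)$. Symmetrization within $C_j$ gives

$$\mathbb E\sup_q\sum_{i\in C_j}(a_i-3\mathbb Ea_i)\le\mathbb E\sup_q\sum_{i\in C_j}\big(2\sigma_i(a_i-a_i')-(a_i+a_i')\big).$$

Given the data, each sum $Y$ on the right satisfies $\mathbb E_\sigma e^{Y/2}\le1$, because $\cosh1\le e^{1/2}$. By Sauer's lemma there are at most $(2|C_j|+1)^{2v}$ different sums. The expectation is therefore at most $4v\ln(2|C_j|+1)$. Using (1) and concavity of the logarithm,

$$\mathbb EU\le\frac{3+4v\ln(2t+1)}t.$$

Apply Markov's inequality to $U$ and theorem 6 to $\mathcal Q_0$, each with failure probability $\delta/2$. Since $\sqrt r\le2$ and $0\le R^*(\mathcal Q_0,S,\mathcal C)\le R^*(\mathcal Q,S,\mathcal C)$, all minimal covers satisfy

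$$\Phi(\mathcal Q,S)\le R^*(\mathcal Q,S,\mathcal C)+2\sqrt{\frac{\ln(4/\delta)}{2t}}+O_{v,\delta}\Big(\Big(\frac{\ln t}t\Big)^{2/3}\Big).$$

Finally $\ln(4/\delta)\le2\ln(2/\delta)$ and $2\sqrt2<3$, so (2) holds once $t$ is large enough. $\square$

## 6 Conclusion

The cover in the fractional Rademacher complexity can be fitted to the sample, at a price of order $\sqrt r$. For large samples the price is exactly $\sqrt r/2$. It is absorbed by the original bound for pairs, triplets and quadruplets, and not for longer tuples. The cover-free complexity gives the benefit of the best cover without having to find it.

We have not determined the best constant valid for all classes and all sample sizes, which lies between $\sqrt r/2$ and $L_r$. Our lower bound also uses a very large $\chi$, and the exact price under a constraint on $\chi$ remains open.
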